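# The Number of Observational Classifiers Needed for Making Predictions Under Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Tsamardinos (2008) gave a graphical condition under which one classifier, trained on observational data over a subset of the variables, is optimal after known variables are manipulated. We determine how far this strategy extends when the outputs of several such classifiers are combined. The target is binary, the causal graph is known, and each classifier returns an exact observational posterior.

(a) Without hidden variables, optimal prediction takes exactly $2a+1$ classifiers in the worst case over distributions. Here $a$ is the largest number of alternations from a manipulated to an unmanipulated child of the target along a directed path. The condition of Brown and Tsamardinos is the case $a=0$.

(b) For such graphs with $a\ge1$, and for $j\le a$, the fraction of the Kullback–Leibler divergence between the classes that $2j+1$ classifiers can be guaranteed to retain is exactly $j/a$. Each of these graphs carries a faithful network on which the optimal predictor is nearly perfect, while averaging or voting over any number of classifiers is nearly at chance.

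(c) With hidden confounders, a graphical criterion decides whether any number of classifiers suffices for all distributions. Even when one does, the least such number can encode a chromatic number, and it is NP-hard to approximate.

**Keywords:** Causal Bayesian Networks, Manipulations, Markov Blanket, Lower Bounds

## 1. Introduction

A convenient way to predict a target $T$ in a manipulated system is to select variables using the causal graph and then train an ordinary classifier on observational data. No model of the predictors themselves is needed. Brown and Tsamardinos (2008, Theorem 1), building on Spirtes et al. (2000), proved this strategy optimal provided that no manipulated child of $T$ has a descendant in the manipulated Markov Blanket. They offered no guarantee outside this condition. They also suggested model averaging as a way to make the selection more robust.

Selecting a subset with an invariant conditional has since become a standard approach (Rojas-Carulla et al., 2018). Pfister et al. (2021) identified the best such subset, the stable blanket, and proposed averaging over subsets. Kühne et al. (2026) gave conditions for its worst-case optimality and examples where it is not optimal. Xiang (2026) extended it to hidden variables. A single conditional is known to be weaker than the interventional conditional obtained by graph surgery (Subbaswamy et al., 2019, 2022), whose identifiability is characterized by Shpitser and Pearl (2006b).

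These works compare one subset with the optimum. We ask what *any combination* of $k$ subsets can achieve. To our knowledge, no lower bounds for this question were known beyond $k=1$.

### 1.1 Theory for Combining Observational Classifiers

Let $G$ be a directed acyclic graph over observed variables $\mathcal O$ and hidden variables $\mathcal H$. Each hidden variable has no parents and exactly two children, both observed. We write $A\leftrightarrow B$ when $A$ and $B$ share a hidden parent. The target $T\in\mathcal O$ takes values $\pm1$, the predictors are $\mathbf X=\mathcal O\setminus\{T\}$, and $\mathbf M\subseteq\mathbf X$ is the known manipulated set.

A *network on $G$* assigns to each variable a strictly positive conditional density given its parents. It need not be faithful unless we say so. Its distribution is $P_\emptyset$. A manipulation replaces the conditional of each $V\in\mathbf M$ by a positive density $q_V$ of $V$ alone, giving $P_{\mathbf M}$. For $\mathbf Z\subseteq\mathbf X$ and a test case $x$, define

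$$L_{\mathbf Z}(x)=\log\frac{P_\emptyset(T=1\mid x_{\mathbf Z})}{P_\emptyset(T=-1\mid x_{\mathbf Z})},\qquad L^*(x)=\log\frac{P_{\mathbf M}(T=1\mid x)}{P_{\mathbf M}(T=-1\mid x)} .$$

We call $L_{\mathbf Z}$ the *observational classifier* on $\mathbf Z$. The prior log-odds $L_\emptyset$ counts as a classifier. The optimal predictor $L^*$ does not depend on the densities $q_V$, which cancel.

A *combination rule* is a deterministic procedure that knows $G$, $\mathbf M$, the ranges of the variables and $x$. It requests values $L_{\mathbf Z}(x)$, possibly adaptively, and outputs a number. No linearity or continuity is assumed. Let $\kappa(G,\mathbf M)$ be the least $k$ such that, for all finite ranges, some rule with at most $k$ requests outputs $L^*(x)$ for every network on $G$ and every $x$. If there is no such $k$, put $\kappa=\infty$.

#### 1.1.1 Exact predictions without hidden variables

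An *alternating chain* is a sequence $C_1,\dots,C_r$ of children of $T$, each a proper ancestor of the next, in which $C_i$ is manipulated exactly when $i$ is odd. Let $a$ be the largest integer such that there is an alternating chain of length $2a$. All theorems are proved in the Appendices.

**Theorem 1** *Let $G$ have no hidden variables. Then $\kappa(G,\mathbf M)=2a+1$. There are nested subsets $\mathbf Z_0\subseteq\dots\subseteq\mathbf Z_{2a}$ of the Markov Blanket of $T$, determined by $G$ and $\mathbf M$, such that in every network*

$$L^*=L_{\mathbf Z_0}-L_{\mathbf Z_1}+L_{\mathbf Z_2}-\dots+L_{\mathbf Z_{2a}}. \tag{1}$$

*If each answer may be wrong by up to $\delta$, then the smallest worst-case error achievable with any number of requests is $(2a+1)\delta$.*

The manipulated Markov Blanket consists of the parents of $T$, its unmanipulated children, and their other parents. A manipulated child has a descendant in this set exactly when it is an ancestor of an unmanipulated child. The hypothesis of Brown and Tsamardinos is therefore $a=0$.

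Their example of its failure has edges $T\to S\to C$ and $T\to C$, with $S$ manipulated. There $a=1$ and $L^*=L_\emptyset-L_{\{S\}}+L_{\{S,C\}}$.

#### 1.1.2 Approximate predictions without hidden variables

Theorem 1 leaves open whether fewer classifiers do nearly as well on typical test cases, particularly if the combination is tuned to the true distribution. For a statistic $\Psi$ of $\mathbf X$, let $KL(\Psi)$ be the Kullback–Leibler divergence of $P_{\mathbf M}(\Psi\mid T=1)$ from $P_{\mathbf M}(\Psi\mid T=-1)$. No further processing of $\Psi$ can increase it. We write AUC for the area under the ROC curve in $P_{\mathbf M}$, and $\Phi$ for the standard normal distribution function.

**Theorem 2** *Let $G$ have no hidden variables and let $a\ge1$.*

*(a) For every network and manipulation with $KL(\mathbf X)<\infty$, and every $0\le j\le a$, some signed sum $\Psi$ of $2j+1$ of the classifiers in (1) has $KL(\Psi)\ge (j/a)\,KL(\mathbf X)$.*

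*(b) For all $d,\varepsilon>0$ there are a network faithful to $G$, with vector-valued predictors, and a manipulation, such that:*

1. *$ad\le KL(\mathbf X)<\infty$, and the optimal AUC is at least $\Phi(\sqrt{ad})$;*
2. *$KL(L_{\mathbf B_1},\dots,L_{\mathbf B_k})\le\lfloor k/2\rfloor d+\varepsilon$ for all $k$ and all $\mathbf B_1,\dots,\mathbf B_k\subseteq\mathbf X$;*
3. *every coordinatewise nondecreasing measurable function of $(L_{\mathbf Z})_{\mathbf Z\subseteq\mathbf X}$ has AUC at most $1/2+\varepsilon$.*

Thus $j/a$ is the exact worst-case fraction on every such graph. The subsets and the combining function in (b) may be chosen with full knowledge of $P_{\mathbf M}$. Item 3 covers votes, medians, and nonnegatively weighted averages of probabilities or log-odds.

#### 1.1.3 Exact predictions with hidden variables

A *block* is a connected component of the graph that the edges $\leftrightarrow$ induce on $\mathcal O\setminus\mathbf M$. It is *relevant* if it contains $T$ or a child of $T$. It is *obstructed* if some manipulated variable both shares a hidden parent with one of its members and is an ancestor, in $G$, of one of its members.

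**Theorem 3** *If no relevant block is obstructed, then $\kappa(G,\mathbf M)\le2|\mathcal O\setminus\mathbf M|$. Otherwise $\kappa(G,\mathbf M)=\infty$.*

This criterion is stricter than identifiability. Take $S\to T\to U$ with $S\leftrightarrow U$ and $S$ manipulated. The front-door argument (Pearl, 2000) identifies $L^*$, yet the block $\{U\}$ is obstructed.

Brown and Tsamardinos keep a manipulated spouse if it is a true spouse and discard it if it is only confounded. The next theorem shows what happens when variables are both. Given an undirected graph $F$ on $\{1,\dots,n\}$, let $G_F$ have edges $T\to U_i\leftarrow S_i$ for every $i$, and $U_i\leftrightarrow S_l$ for every ordered pair of adjacent vertices $i,l$. Let $\mathbf M=\{S_1,\dots,S_n\}$. No child of $T$ is manipulated.

**Theorem 4** *If $F$ has an edge, then $\kappa(G_F,\mathbf M)=\chi(F)+1$, where $\chi$ is the chromatic number. Hence, for every $\delta>0$, approximating $\kappa$ within a factor $|\mathcal O|^{1-\delta}$ is NP-hard, even on graphs where it is finite.*

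## 2. General Steps of the Constructions

We first derive formula (1) in Section 2.1. Section 2.2 builds networks in which arbitrary subsets reveal no more than nested ones. Section 2.3 provides the device used for obstructed blocks. A *fair sign* is a uniform $\pm1$ variable.

### 2.1 Isolating the Unmanipulated Children

Assume there are no hidden variables. Let $f_T$ be the log-odds of $T$ given its parents. For a child $C$, let $f_C$ be the log of the ratio of $P_\emptyset(C\mid Pa(C))$ at $T=1$ to its value at $T=-1$. The factorization of $P_{\mathbf M}$ gives

$$L^*=f_T+\sum_{C\notin\mathbf M}f_C. \tag{2}$$

Obtaining a conditional likelihood ratio as the difference of two classifiers is a known device, used for example by Quintas-Martinez et al. (2024). Applying it to each child separately costs two classifiers per child. We instead treat whole levels of children at once. The count of alternations that results is reminiscent of Markov's (1958) theorem on negations in circuits.

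Define the *level* $\ell(V)$ as the length of the longest alternating chain ending at $V$ or at an ancestor of $V$, and as $0$ if there is none. Put $\mathbf A_r=\{V\in\mathbf X:\ell(V)\le r\}$. Let $\mathbf Z_r$ consist of the parents, children and spouses of $T$ that lie in $\mathbf A_r$.

**Proposition 5** *A child of $T$ has odd level exactly when it is manipulated. The set $\mathbf A_r\cup\{T\}$ contains the parents of its members, and*

$$L_{\mathbf Z_r}=L_{\mathbf A_r}=f_T+\sum_{C:\ \ell(C)\le r}f_C .$$

**Proof** Suppose a child $C$ has level $r$ of the wrong parity. A chain witnessing this level cannot end at $C$. Appending $C$ gives an alternating chain of length $r+1$, a contradiction.

Levels do not decrease along edges, and $\ell(T)=0$, so $\mathbf A_r\cup\{T\}$ is closed under taking parents. Its marginal is therefore the product of its members' conditionals, which gives the formula for $L_{\mathbf A_r}$. That formula involves only variables in $\mathbf Z_r$, so $L_{\mathbf Z_r}=L_{\mathbf A_r}$. ∎

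Levels can be computed in one topological pass. Take the largest level among the parents, and add one at a child of $T$ if the parity is wrong.

### 2.2 Relaying Evidence Along a Path

Fix an alternating chain $C_1,\dots,C_{2a}$ and a directed path $V_1\to\dots\to V_N$ through it, with $C_r=V_{p_r}$, $p_1=1$ and $p_{2a}=N$. The path is empty if $a=0$.

For a set $\mathbf Z$, let $\operatorname{first}_r(\mathbf Z)$ be the least $z\ge p_r$ with $V_z\in\mathbf Z$. Let $\operatorname{rank}(\mathbf Z)$ be the largest $r$ for which this exists, or $0$ if $\mathbf Z$ misses the path.

A *track* starting at $p=p_r$, with strengths $\lambda_p>\dots>\lambda_N>0$, is a Markov chain $T\to\xi_p\to\dots\to\xi_N$ in which $\xi_z$ is stored as a coordinate of $V_z$. It uses only edges of $G$. We need two kinds.

* In a *binary* track, $\xi_z=\pm1$ and $E[\xi_z\mid T]=T\tanh(\lambda_z/2)$. Each step multiplies by an independent sign whose mean lies in $(0,1)$.
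* In a *Gaussian* track, $\xi_z$ given $T$ is $\mathcal N(T,2/\lambda_z)$. Each step adds independent centered Gaussian noise of positive variance.

In both kinds, the transition densities are positive and the log-likelihood ratio of $\xi_z$ is $\lambda_z\xi_z$. By the Markov property, any nonempty set of coordinates of one track has the likelihood ratio of its earliest member.

Fix $\eta>0$ and put $\mu_z=\eta(N+1-z)$. Given reals $d_1,\dots,d_{2a}$, start a *pair* of tracks $\xi_r,\xi'_r$ at each $p_r$, with strengths

$$\lambda_{r,z}=\mu_z+\max(d_r,0),\qquad \lambda'_{r,z}=\mu_z+\max(-d_r,0).$$

Thus $\lambda_{r,z}-\lambda'_{r,z}=d_r$ at every position. All tracks are independent given $T$, so the track coordinates of $\mathbf Z$ have log-likelihood ratio

$$\Lambda_{\mathbf Z}=\sum_{r\le\operatorname{rank}(\mathbf Z)}\big(\lambda_{r,z}\,\xi_{r,z}+\lambda'_{r,z}\,\xi'_{r,z}\big)\Big|_{z=\operatorname{first}_r(\mathbf Z)}. \tag{3}$$

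**Proposition 6** *There are finite ranges and a test case $x^\circ$ such that, for all reals $s_0,\dots,s_{2a}$, some network on $G$ satisfies*

$$L_{\mathbf Z}(x^\circ)=s_{\operatorname{rank}(\mathbf Z)}\ \text{ for every }\mathbf Z,\qquad L^*(x^\circ)=\sum_{r=0}^{2a}(-1)^rs_r .$$

**Proof** Let $T$ ignore its parents and have log-odds $s_0$. Use binary tracks with $d_r=s_r-s_{r-1}$, and make all predictors off the path independent fair signs. In $x^\circ$, set every $\xi_{r,z}=1$ and every $\xi'_{r,z}=-1$.

The $r$-th term of (3) is then $d_r$, so $L_{\mathbf Z}=s_0+\Lambda_{\mathbf Z}$ telescopes to $s_{\operatorname{rank}(\mathbf Z)}$. Also $f_T=s_0$, $f_{C_r}(x^\circ)=d_r$, and $f_C=0$ for all other children. Equation (2) gives the second claim. ∎

### 2.3 Concealing Confounded Evidence

For Theorem 3 we need a dependence on a hidden variable that cancels at one test case, whichever variables on a path are observed.

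**Proposition 7** *For every $n\ge0$ there are a finite Markov chain $H\to K_0\to\dots\to K_n$ with positive probabilities, a state $*$, and functions $b=b(H)$ and $g=g(K_n)$ such that:*

1. *$|g|\le2$, $g(*)=0$, $E[g]=0$ and $E[b]=E[bg]=1$;*
2. *for every nonempty $I\subseteq\{0,\dots,n\}$, each of $b$, $g$ and $bg$ has mean zero given that $K_i=*$ for all $i\in I$.*

**Proof** Each variable is a triple of signs $(s,u,w)$. The three coordinates form independent chains that start from fair signs and flip independently at each step. Choose the flip probabilities so that a coordinate of $K_i$ has the following correlation with the same coordinate of $H$:

$$\frac{n+2-i}{n+3}\ \text{ for } s,\qquad \frac{n+1-i}{n+2}\ \text{ for } u \text{ and } w.$$

Both sequences decrease strictly within $(0,1)$, so such flip probabilities exist in $(0,1/2)$. Put

$$*=(1,1,1),\qquad b=1+(n+2)u_H-(n+3)s_H,\qquad g=u_{K_n}-w_{K_n}.$$

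Item 1 follows directly. Further, $E[b\mid K_i=*]=1+(n+1-i)-(n+2-i)=0$, and $E[g\mid K_i=*]=0$ by the symmetry of $u$ and $w$. Given $(K_i)_{i\in I}$, the variables $H$ and $K_n$ are independent, with laws depending only on $K_{\min I}$ and $K_{\max I}$ respectively. This proves item 2. ∎

## 3. Results

Table 1 collects the counts.

| Setting | Classifiers needed for exact prediction |
|---|---|
| No hidden variables, $a=0$ (Brown and Tsamardinos, 2008) | $1$ |
| No hidden variables, any $a$ | $2a+1$ |
| Hidden variables, no relevant block obstructed | at most twice the number of unmanipulated observed variables |
| The graph $G_F$, where $F$ has an edge | $\chi(F)+1$ |
| Some relevant block obstructed | no number suffices |

Table 1: The value of $\kappa$, a worst case over positive networks with finite ranges.

### 3.1 What the Bounds Settle

Without hidden variables, ordinary classifiers reproduce the graph surgery predictor on every graph. They need no model of the children and no information about the manipulating distributions. Their number depends only on $a$, however large the Markov Blanket is.

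The subtractions in (1) cannot be avoided. For $a\ge1$, apply Proposition 6 with $s_r=5$ for even $r$ and $s_r=15$ for odd $r$. The classifier on *every* subset then assigns $T=1$ a probability above $0.99$, while its probability under the manipulation is below $0.01$. Theorem 2(b) shows that the failure of averaging is not confined to rare test cases.

### 3.2 What the Bounds Do Not Cover

The lower bounds concern combinations of observational posteriors evaluated at the test case. They do not apply to methods that model the predictors or reweight the training sample, and they do not address sample size.

The hard networks have predictors with several coordinates. We have not determined the counts for positive networks in which every variable is binary.

The hard networks for Theorems 1, 3 and 4 may be unfaithful. This makes no difference for rules that fix their subsets in advance and combine the answers continuously. Faithful parameters are dense (Meek, 1995), so such a rule is exact on all networks with given finite ranges once it is exact on the faithful ones. Theorem 2(b) uses a faithful network and needs no continuity.

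## 4. Lessons Learned and Conclusions

The condition of Brown and Tsamardinos is the first level of a strict hierarchy. Each further alternation between manipulated and unmanipulated children costs exactly two more classifiers. In the worst case, each omitted pair loses a fraction $1/a$ of the divergence between the classes.

Hidden confounders change the problem qualitatively. The count is then NP-hard to approximate, and it can be infinite for a predictor that is identifiable. The obstruction criterion tells a practitioner, from the graph alone, when variable selection and classification must be supplemented by another kind of model to guarantee an optimal prediction.

## Appendix A. Proof of Theorem 1

By Proposition 5, the unmanipulated children are those of even level, and their levels are at most $2a$. The classifier $L_{\mathbf Z_0}$ is $f_T$ plus the terms of level $0$. The difference $L_{\mathbf Z_{2i}}-L_{\mathbf Z_{2i-1}}$ is the sum of the terms of level $2i$. Adding these and using (2) gives (1). Hence $\kappa\le2a+1$, and answers accurate to $\delta$ give error at most $(2a+1)\delta$.

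For the lower bound, run a rule with at most $2a$ requests on the network of Proposition 6 with all $s_r=0$. Some rank $r\in\{0,\dots,2a\}$ is never requested. Changing that $s_r$ to $1$ leaves every answer, and hence the output, unchanged. It changes $L^*(x^\circ)$, so the rule is wrong on one of the two networks.

Finally, take the networks with $s_r=(-1)^r\delta$ and with $s_r=-(-1)^r\delta$. In both, $0$ is an admissible answer to every request. Their values of $L^*(x^\circ)$ are $\pm(2a+1)\delta$, so any output has error at least $(2a+1)\delta$ on one of them. ∎

## Appendix B. Proof of Theorem 2

### B.1 Part (a)

Let $Q_t$ be the density of $\mathbf X$ given $T=t$ under $P_{\mathbf M}$. By Proposition 5, it is the product of its marginal on $\mathbf A_0$ and the post-manipulation conditionals of the remaining predictors.

Let $g_0$ be the log-ratio of the two marginals on $\mathbf A_0$. Since $\mathbf A_0$ contains no manipulated child, $g_0$ equals $L_{\mathbf Z_0}$ minus a constant. For $1\le i\le a$, put $g_i=L_{\mathbf Z_{2i}}-L_{\mathbf Z_{2i-1}}$. Then $\log(Q_1/Q_{-1})=\sum_{i=0}^a g_i$. Each $k_i=E_{Q_1}[g_i]$ is a sum of divergences or conditional divergences. So $k_i\ge0$ and $\sum_ik_i=KL(\mathbf X)$.

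Let $J$ index the $j$ largest of $k_1,\dots,k_a$, and put $\Psi=g_0+\sum_{i\in J}g_i$. Up to a constant, this is a signed sum of $2j+1$ classifiers. Multiplying $Q_{-1}$ by $e^\Psi$ replaces some of its factors by their versions at $T=1$. The result is again a probability density, so $E_{Q_{-1}}[e^\Psi]=1$. The Donsker–Varadhan inequality, applied to the two laws of $\Psi$, gives

$$KL(\Psi)\ge E_{Q_1}[\Psi]-\log E_{Q_{-1}}[e^\Psi]=k_0+\sum_{i\in J}k_i\ge\frac ja\,KL(\mathbf X).$$

### B.2 Part (b)

**The network.** For discrete networks on a given graph, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). For small $\eta>0$ we may therefore choose a positive binary network $(T,\mathbf Y)$ that is faithful to $G$ and has all conditional probabilities within $\eta$ of $1/2$.

Give each predictor $V$ the coordinate $Y_V$, and add the Gaussian tracks of Section 2.2 with every $d_r=d$. The strengths in each pair are then $d+\mu_z$ and $\mu_z$. The manipulation draws all coordinates of each $V\in\mathbf M$ independently: $Y_V$ is a fair sign, and each track coordinate is $\mathcal N(0,1/\eta)$.

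In both $P_\emptyset$ and $P_{\mathbf M}$, the vector $\mathbf Y$ and the tracks are mutually independent given $T$. Thus $L_{\mathbf Z}$ is a function of $\mathbf Y$ plus $\Lambda_{\mathbf Z}$. As $\eta\to0$, both laws $P_{\mathbf M}(\mathbf Y\mid T=\pm1)$ tend to the uniform law. Their total variation distance and $KL(\mathbf Y)$ therefore tend to $0$.

**Faithfulness.** Suppose that $\mathbf U$ and $\mathbf W$ are independent given $\mathbf Z$ in $P_\emptyset$, and write $Y_T=T$. Then $\mathbf Y_{\mathbf U}$ and $\mathbf Y_{\mathbf W}$ are independent given $\mathbf Y_{\mathbf Z}$ and almost every value of the track coordinates of $\mathbf Z$.

Given those track coordinates, the law of $(T,\mathbf Y)$ is proportional to $P_\emptyset(t,y)\exp(t\Lambda_{\mathbf Z\setminus\{T\}}/2)$. This is continuous in the coordinates, which have a positive density. So the independence also holds when they are all zero, where the law is $P_\emptyset(t,y)$ itself. Since that law is faithful, $\mathbf Z$ d-separates $\mathbf U$ from $\mathbf W$.

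**Segments.** From now on we work under $P_{\mathbf M}$. For pair $r$, cut the positions $p_r,\dots,N$ into *segments*, starting a new one at each manipulated position. Within a segment, each track equals its initial value plus accumulated increments. Given $T$, all initial values and increments are independent. There are two types of segment.

* A *noise segment* starts at a manipulated position. Both of its initial values are $\mathcal N(0,1/\eta)$.
* A *signal segment* is the first segment of a pair with $r$ even. Its initial values are $\mathcal N(T,2/(d+\mu))$ and $\mathcal N(T,2/\mu)$, where $\mu=\mu_{p_r}\le N\eta$.

**Item 1.** The $a$ coordinates $\xi_{r,p_r}$ with $r$ even are independent given $T$, with mean $T$ and variance at most $2/d$. Each has divergence at least $d$, and their sum has AUC at least $\Phi(\sqrt{ad})$. The total divergence is that of $\mathbf Y$ and the initial values of the signal segments, which is finite.

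**Item 2.** By data processing and conditional independence,

$$KL(L_{\mathbf B_1},\dots,L_{\mathbf B_k})\le KL(\mathbf Y)+KL(\Lambda_{\mathbf B_1},\dots,\Lambda_{\mathbf B_k}).$$

The last term compares two Gaussian laws with a common covariance. It equals $\frac12\sup_c\Delta(c)^2$, where $\Delta(c)$ is the difference between the two class means of $\sum_jc_j\Lambda_{\mathbf B_j}$. The supremum is over those $c$ for which this sum has conditional variance at most $1$. Fix such a $c$. The constants in $O(\cdot)$ below depend only on $N$ and $d$.

For a segment $I$ of pair $r$, put

$$\alpha_I=\sum_{j:\ \operatorname{first}_r(\mathbf B_j)\in I}c_j,\qquad \beta_I=\sum_{j:\ \operatorname{first}_r(\mathbf B_j)\in I}c_j\,\mu_{\operatorname{first}_r(\mathbf B_j)} .$$

By (3), the two initial values of $I$ have coefficients $d\alpha_I+\beta_I$ and $\beta_I$. For a noise segment, the variance bound makes both at most $\sqrt\eta$ in absolute value, so $\alpha_I=O(\sqrt\eta)$. For the signal segments, it gives

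$$\beta_I=O(\sqrt\eta),\qquad\sum_{I\text{ signal}}(d\alpha_I+\beta_I)^2\le\frac{d+N\eta}{2}. \tag{4}$$

Only signal segments affect the mean, so

$$\Delta(c)=2\sum_{I\text{ signal}}(d\alpha_I+\beta_I)+O(\sqrt\eta).$$

Let $\sigma_r$ be the sum of the $c_j$ with $\operatorname{rank}(\mathbf B_j)\ge r$, so that $\sigma_{2a+1}=0$. For $1\le r\le 2a$, it equals the sum of $\alpha_I$ over the segments of pair $r$. Hence $\sigma_r=O(\sqrt\eta)$ for odd $r$. For even $r$, the signal segment has $\alpha_I=\sigma_r+O(\sqrt\eta)$.

Call an even $r\ge2$ *covered* if both $r-1$ and $r$ occur among the ranks of $\mathbf B_1,\dots,\mathbf B_k$. The number $m$ of covered indices is at most $\min(a,\lfloor k/2\rfloor)$. If $r$ is not covered, then $\sigma_r=\sigma_{r-1}$ or $\sigma_r=\sigma_{r+1}$, so its signal segment has $\alpha_I=O(\sqrt\eta)$. Applying the Cauchy–Schwarz inequality and (4) to the covered indices yields

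$$|\Delta(c)|\le\sqrt{2m(d+N\eta)}+O(\sqrt\eta).$$

Thus $\frac12\Delta(c)^2\le\lfloor k/2\rfloor d+O(\sqrt\eta)$, uniformly in $k$, $c$ and the sets. Item 2 follows for small $\eta$.

**Item 3.** All segments of pair 1 are noise segments. Let their initial values be $(\zeta_i,\zeta'_i)$ for $1\le i\le\nu$, where $\nu\le N$. Put

$$\gamma=\frac1{2\nu}\sum_{i=1}^{\nu}(\zeta_i-\zeta'_i).$$

This is Gaussian with variance at least $1/(2N\eta)$. It is uncorrelated with, and hence independent of, all the $\zeta_i-\gamma$ and $\zeta'_i+\gamma$.

If $\mathbf Z$ misses the path, then $\Lambda_{\mathbf Z}=0$. Otherwise, (3) gives

$$\Lambda_{\mathbf Z}=d\gamma+\theta_{\mathbf Z}T+R_{\mathbf Z},\qquad 0\le\theta_{\mathbf Z}\le\theta:=a(d+2N\eta).$$

Here the $\theta_{\mathbf Z}$ are constants, and $\gamma$, $R=(R_{\mathbf Z})_{\mathbf Z}$ and $(T,\mathbf Y)$ are mutually independent. Write a nondecreasing function of the classifiers as $\psi_T(\mathbf Y,R,\gamma)$. Monotonicity gives, pointwise,

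$$\psi_{-1}(\mathbf Y,R,\gamma)\le\psi_{1}(\mathbf Y,R,\gamma)\le\psi_{-1}(\mathbf Y,R,\gamma+2\theta/d).$$

The distribution functions of the score in the two classes therefore differ everywhere by at most the sum of two total variation distances. One is between the laws of $\mathbf Y$ given $T=\pm1$. The other is between the laws of $\gamma$ and $\gamma+2\theta/d$, and is $O(\sqrt\eta)$.

This sum tends to $0$ with $\eta$ and does not depend on $\psi$. It bounds $|\mathrm{AUC}-1/2|$, as one sees by integrating against the law of the score in one class, with ties counted as one half. ∎

## Appendix C. Proof of Theorem 3

**No relevant block is obstructed.** For a block $\mathbf D$, let $Q_{\mathbf D}$ be the product of its members' conditionals, averaged over their hidden parents. Distinct blocks share no hidden parent, so

$$P_{\mathbf M}(\mathcal O)=\prod_{V\in\mathbf M}q_V\prod_{\mathbf D}Q_{\mathbf D}.$$

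Only the relevant blocks have factors that depend on $T$.

We use the following factorization of Tian and Pearl (2002). If $\mathbf D$ is a connected component of the edges $\leftrightarrow$ among all observed variables of a network, then $Q_{\mathbf D}=\prod_{V\in\mathbf D}P_\emptyset(V\mid \operatorname{pre}(V))$. Here $\operatorname{pre}(V)$ is the set of observed predecessors of $V$ in a topological order.

Let $\mathbf D$ be relevant, and restrict the network to $\mathbf D$ and its ancestors. The restriction contains $T$. Any variable outside $\mathbf D$ that shares a hidden parent with $\mathbf D$ is manipulated. Since $\mathbf D$ is not obstructed, that variable is absent from the restriction, and so the factorization applies there.

Consider the log-ratio of the factor for $V$ at $T=1$ and $T=-1$. It is $0$ if $V$ precedes $T$, and $L_{\operatorname{pre}(T)}$ if $V=T$. If $V$ follows $T$, Bayes' rule shows that it is $L_{\mathbf Z\cup\{V\}}-L_{\mathbf Z}$, with $\mathbf Z=\operatorname{pre}(V)\setminus\{T\}$. Summing over the relevant blocks gives $L^*$ with at most two classifiers per unmanipulated variable.

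**Some relevant block $\mathbf D$ is obstructed.** We construct a network and a test case $x^\circ$ with $L_{\mathbf Z}(x^\circ)=0$ for all $\mathbf Z$ and $L^*(x^\circ)\ne0$. The uniform network with the same ranges gives the same answers and has $L^*=0$, so no rule is correct on both.

Let $K_0\in\mathbf M$ be an ancestor of $\mathbf D$ that shares a hidden parent $H$ with some $W\in\mathbf D$. Follow a directed path from $K_0$ to $\mathbf D$ until it first meets $\mathbf D\cup\{T\}$, obtaining $K_0\to\dots\to K_n\to W'$. Give $H,K_0,\dots,K_n$ the law of Proposition 7.

The members of $\mathbf D$ are signs tied by a parity, as in the counterexamples of Shpitser and Pearl (2006a). Choose a spanning tree of the edges $\leftrightarrow$ in $\mathbf D$, and make its hidden variables fair signs. For $V\in\mathbf D$, let $\pi_V$ be the product of the tree signs at $V$, and set

$$P_\emptyset(V=v\mid Pa(V))=\tfrac12(1+v\,\pi_V\varphi_V).$$

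Here $\varphi_V$ is a function of the other parents of $V$, with $|\varphi_V|<1$.

Expand the product of these conditionals and average over the tree signs. A term survives only if each tree edge has both or neither of its endpoints in that term. Writing $v_V$ for the value of $V$, the result is

$$2^{-|\mathbf D|}\Big(1+\prod_{V\in\mathbf D}v_V\,\varphi_V\Big).$$

We may place a function of $H$ in $\varphi_W$. If $W'\in\mathbf D$, we may place a function of $K_n$ in $\varphi_{W'}$. If $T\notin\mathbf D$, then $\mathbf D$ contains a child of $T$, where we may place a function of $T$. Functions placed at the same variable are multiplied, and each $\varphi_V$ is scaled by a small positive constant.

All variables not otherwise specified are independent fair signs. Let $y$ be the product of the values of $\mathbf D\setminus\{T\}$. In $x^\circ$, set every $K_i=*$ and every other predictor to $1$. Given $\mathbf Z$, let $E_I$ denote expectation in the chain of Proposition 7, conditional on $K_i=*$ for all $i$ in $I=\{i:K_i\in\mathbf Z\}$.

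*Case (1): $W'\in\mathbf D$.* Place $b(H)$ at $W$ and $1-g(K_n)$ at $W'$. If $T\notin\mathbf D$, make $T$ a fair sign and place the factor $t$ at its child. Whether or not $T\in\mathbf D$, the joint law of $H$ and $\mathcal O$ is proportional to

$$P(h,k_0,\dots,k_n)\,\big[1+\epsilon\,t\,y\,b\,(1-g)\big]$$

for some $\epsilon>0$.

If $\mathbf Z$ omits a member of $\mathbf D\setminus\{T\}$, summing over that member removes the dependence on $t$. Otherwise $P_\emptyset(t,x^\circ_{\mathbf Z})\propto1+\epsilon tE_I[b-bg]$. This equals $1$ by Proposition 7, both for empty and for nonempty $I$. So every $L_{\mathbf Z}(x^\circ)=0$.

After the manipulation, $H$ is independent of all the $K_i$. Hence $P_{\mathbf M}(t,x^\circ)\propto1+\epsilon tE[b](1-g(*))=1+\epsilon t$, and $L^*(x^\circ)\ne0$.

*Case (2): $W'=T\notin\mathbf D$.* Set $P_\emptyset(t\mid k_n)=\frac12(1+tg/4)$. Place $b(H)$ at $W$ and $1/(1+t/4)$ at a child of $T$ in $\mathbf D$. The joint law is proportional to

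$$P(h,k_0,\dots,k_n)\,\Big(1+\frac{tg}4\Big)\Big(1+\frac{\epsilon\,y\,b}{1+t/4}\Big).$$

If $\mathbf Z$ omits a member of $\mathbf D$, then $P_\emptyset(t,x^\circ_{\mathbf Z})\propto1+tE_I[g]/4=1$. Otherwise

$$P_\emptyset(t,x^\circ_{\mathbf Z})\propto1+\epsilon\,\frac{E_I[b]+tE_I[bg]/4}{1+t/4}.$$

This equals $1+\epsilon$ for empty $I$ and $1$ for nonempty $I$. Again every $L_{\mathbf Z}(x^\circ)=0$. After the manipulation, $P_{\mathbf M}(t,x^\circ)\propto1+\epsilon/(1+t/4)$, which depends on $t$. ∎

## Appendix D. Proof of Theorem 4

**Upper bound.** The blocks of $G_F$ are $\{T\}$ and the singletons $\{U_i\}$. Let $f_i$ be the log-ratio of $Q_{\{U_i\}}$ at $T=1$ and $T=-1$, so that $L^*=L_\emptyset+\sum_if_i$.

For an independent set $I$ of $F$, let $\mathbf Z(I)=\{U_i,S_i:i\in I\}$. The set $\mathbf Z(I)\cup\{T\}$ contains the observed parents of its members, and no two members share a hidden parent. Therefore $L_{\mathbf Z(I)}=L_\emptyset+\sum_{i\in I}f_i$. If $I_1,\dots,I_\chi$ are the classes of an optimal coloring, then

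$$L^*=\sum_{j=1}^{\chi}L_{\mathbf Z(I_j)}-(\chi-1)L_\emptyset .$$

**Lower bound.** Let $T$ have log-odds $s$. Let the hidden parent $h_{il}$ of $U_i$ and $S_l$ be a fair sign. The variable $S_l$ consists of a fair sign $e_l$ and, for each neighbor $i$, a sign that independently agrees with $h_{il}$ with probability $3/4$. For $|\epsilon_i|<3^{-n}$, let $U_i$ be a sign with

$$P_\emptyset(U_i=u\mid Pa(U_i))=\tfrac12\Big(1+\epsilon_i\,u\,t\,e_i\prod_{l\text{ adjacent to }i}(1-2h_{il})\Big).$$

Let $x^\circ$ have all coordinates equal to $1$. The factor $1-2h_{il}$ has mean $1$, but it has mean $0$ given that the copy of $h_{il}$ in $S_l$ equals $1$. The factor $e_i$ has mean $0$ when $S_i$ is not observed.

Say that $\mathbf Z$ *serves* $i$ if it contains $U_i$ and $S_i$, and contains no $S_l$ with $l$ adjacent to $i$. The vertices served by one set are independent in $F$.

For each $i$, group together $U_i$, $e_i$, the $h_{il}$ and their copies. These groups are independent given $T$. At $x^\circ$, the coordinates of group $i$ that lie in $\mathbf Z$ have likelihood proportional to $1+\epsilon_it$ if $\mathbf Z$ serves $i$, and constant in $t$ otherwise. After the manipulation, the copies carry no information about the $h_{il}$, so every fully observed group has likelihood proportional to $1+\epsilon_it$. With $d_i=\log\frac{1+\epsilon_i}{1-\epsilon_i}$, we obtain

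$$L_{\mathbf Z}(x^\circ)=s+\sum_{i\text{ served by }\mathbf Z}d_i,\qquad L^*(x^\circ)=s+\sum_{i=1}^nd_i .$$

The vector $(s,d_1,\dots,d_n)$ ranges over a neighborhood of $0$.

Run a correct rule at the origin, and let its $k$ requests serve the sets $I_1,\dots,I_k$. Wherever the $k$ linear forms $s+\sum_{i\in I_j}d_i$ all vanish, the rule receives the same answers, so $s+\sum_id_i$ must vanish too. Hence there are constants $c_j$ with

$$s+\sum_{i=1}^nd_i=\sum_{j=1}^kc_j\Big(s+\sum_{i\in I_j}d_i\Big)$$

identically. The independent sets $I_j$ must then cover the vertices of $F$, so $k\ge\chi$.

Suppose $k=\chi$. Each $I_j$ contains a vertex that lies in no other, since otherwise $\chi-1$ independent sets would cover $F$. This forces every $c_j=1$. Comparing the coefficients of $s$ gives $\chi=1$, which is impossible because $F$ has an edge. So $\kappa=\chi+1$.

**Hardness.** For every $\delta>0$, it is NP-hard to approximate the chromatic number of an $n$-vertex graph within $n^{1-\delta}$ (Zuckerman, 2007). The graph $G_F$ can be built in polynomial time, $|\mathcal O|=2n+1$, and $\chi\le\kappa\le2\chi$. An approximation of $\kappa$ within $|\mathcal O|^{1-\delta}$ would therefore approximate $\chi$ within $n^{1-\delta/2}$ for all large $n$. ∎
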